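\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\sgn}{{\rm sgn}}

\title{Elementary Duality for the Overlapping Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The overlapping group Lasso selects features that are organized into
intersecting groups. Liu and Ye compute its proximal operator through
a dual problem, and their main theorem states that the dual objective
is convex and has an explicit, Lipschitz continuous gradient. Their
proof relies on a differentiability theorem for optimal value
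functions and on the minimax theorem. In this paper, we prove the
theorem in a few lines without either tool and without conjugate
duality. Up to a constant, the dual objective is a sum of copies of
the scalar function $\frac12\max(t,0)^2$, and every assertion can be
read off from the derivative of that function. For $g$ groups, the
proof gives the optimal Lipschitz constant $g$ in place of $g^2$. We
also give short proofs of their other two theorems, correcting a
misplaced factor in the formula for the duality gap.
\end{abstract}

\section{Introduction}

Sparse models are often fitted by adding a nonsmooth penalty to a
smooth loss. The Lasso~\cite{Tib} penalizes single features, the group
Lasso~\cite{YL} penalizes disjoint blocks of features, and the
overlapping group Lasso~\cite{ZRY} lets the blocks intersect. With
intersecting blocks, the proximal operator no longer splits into
independent pieces. The FoGLasso algorithm of Liu and Ye~\cite{LY},
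developed further in~\cite{YLY}, evaluates it by running a gradient
method on a dual function $\omega$. This rests on
\cite[Theorem~2]{LY}, which we take to be the main theorem of that
paper: $\omega$ is convex and continuously differentiable, and its
gradient is explicit and Lipschitz continuous. All our theorem numbers
and remarks concerning their text refer to the 2010 version~\cite{LY}.

The existing arguments treat $\omega$ as the optimal value of an inner
problem. In~\cite{LY}, the inner variable is confined to a compact
box, differentiability is taken from a theorem of Bonnans and
Shapiro~\cite{BS}, and von Neumann's lemma is invoked for convexity.
The shortest alternative we know is to quote the smoothness of the
Moreau envelope~\cite{Mor}, or of the conjugate of a strongly convex
function; see~\cite{BT,Chen,Nes} for this approach. Those results,
however, contain the theorem as a special case. Jenatton et
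al.~\cite[Lemma~1]{JMOB} use conic duality to derive a quadratic dual
of the same proximal problem. Its smoothness is evident, but it is a
different function from $\omega$.

The device that we use instead is a classical one. Squared positive
parts serve as smooth dual objectives for least-norm solutions of
linear programs~\cite{KQQ,Man}. The closest formula appears in the
work of Blondel et al.\ on optimal transport~\cite[Table~1]{BSR},
which lists the conjugate of the squared norm on the nonnegative
orthant together with its gradient, and infers smoothness from strong
convexity. We claim no novelty for that formula. Our observation is
that, when it is written down first, the theorem of Liu and Ye needs
no theory of optimal value functions at all.

This paper makes three contributions: (1) we prove the main theorem
from one scalar identity, the chain rule and the Cauchy--Schwarz
inequality; (2) we deduce strong duality and the duality gap theorem
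from the gradient formula, with no minimax theorem; and (3) we prove
the soft-thresholding theorem and the test for zero groups by
comparing function values, with no subdifferentials. The proof of the
main theorem is in Section~\ref{ss:smooth} and can be read on its own.
No result from the references is used in any proof.

\textbf{Notations: } We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$
for either of their inner products. We set $t_+=\max(t,0)$ and apply
this entrywise to vectors. The restriction of $\bx$ to an index set
$G$ is $\bx_G$, the $i$-th column of a matrix $Y$ is $Y^i$, and
$\be=(1,\ldots,1)^{\rm T}\in\R^g$. The index $j$ runs over features
and the index $i$ over groups.

\section{The Overlapping Group Lasso}

Fix $g\ge1$ arbitrary groups $G_1,\ldots,G_g\subseteq\{1,\ldots,p\}$,
weights $w_i>0$, and parameters $\lambda_1,\lambda_2\ge0$. For a
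smooth convex loss $l$, the overlapping group Lasso is the problem
\begin{equation}\label{eq:problem}
  \min_{\bx\in\R^p}\; l(\bx)+\lambda_1\|\bx\|_1+R(\bx),
  \qquad
  R(\bx)=\lambda_2\sum_{i=1}^g w_i\|\bx_{G_i}\|.
\end{equation}
Each step of a proximal gradient method for~\eqref{eq:problem}
evaluates, with rescaled parameters, the proximal operator
\begin{equation}\label{eq:prox}
  \pi_{\lambda_2}^{\lambda_1}(\bv)=\arg\min_{\bx\in\R^p}
  \left\{F(\bx)\equiv\frac12\|\bx-\bv\|^2+\lambda_1\|\bx\|_1
  +R(\bx)\right\}.
\end{equation}
For the case without the $\ell_1$ term, we write
\begin{equation}\label{eq:h}
  \bx^*=\pi_{\lambda_2}^{0}(\bu)=\arg\min_{\bx\in\R^p}
  \left\{h(\bx)\equiv\frac12\|\bx-\bu\|^2+R(\bx)\right\}.
\end{equation}
Both $F$ and $h$ are continuous, coercive and strictly convex, so each
has exactly one minimizer.

\section{The Proximal Operator and Its Dual Problem}

Theorems~\ref{th:reduce}, \ref{th:main} and~\ref{th:gap} below
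correspond to the theorems with the same numbers in~\cite{LY}.

\subsection{Basic Properties of the Proximal Operator}

We begin with the signs of the minimizer in~\eqref{eq:h}.

\begin{lemma}\label{lem:sign}
If $x_j^*\ne0$, then $x_j^*u_j>0$.
\end{lemma}

\begin{proof}
Replacing $x_j^*$ by $0$ does not increase $R$ and cannot decrease
$h$. Hence $(x_j^*-u_j)^2\le u_j^2$, that is,
$2x_j^*u_j\ge(x_j^*)^2$.
\end{proof}

This is enough to reduce~\eqref{eq:prox} to~\eqref{eq:h}. A general
theory of such decompositions was given by Yu~\cite{Yu}.

\begin{theorem}\label{th:reduce}
If $u_j=\sgn(v_j)(|v_j|-\lambda_1)_+$ for all $j$, then
$\pi_{\lambda_2}^{\lambda_1}(\bv)=\pi_{\lambda_2}^{0}(\bu)$.
\end{theorem}

\begin{proof}
Expanding the squares gives
\[
  F(\bx)=h(\bx)+\sum_{j=1}^p\bigl(\lambda_1|x_j|-(v_j-u_j)x_j\bigr)
  +\frac12\bigl(\|\bv\|^2-\|\bu\|^2\bigr).
\]
Every term of the sum is nonnegative, because $|v_j-u_j|\le\lambda_1$.
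Every term vanishes at $\bx^*$: if $x_j^*\ne0$, then $u_j$ is nonzero
and has the same sign by Lemma~\ref{lem:sign}, so
$v_j-u_j=\lambda_1\sgn(x_j^*)$. Thus $\bx^*$ minimizes both $h$ and
the sum, and therefore minimizes $F$.
\end{proof}

Setting a whole group to zero yields the test for zero groups in
\cite[Lemmas~2 and~3]{LY}. It is not needed in what follows.

\begin{lemma}\label{lem:zero}
Let $S\subseteq G_i$ be a possibly empty set on which $\bx^*$
vanishes. If $\|\bu_{G_i\setminus S}\|\le\lambda_2w_i$, then
$\bx^*_{G_i}=\bzero$.
\end{lemma}

\begin{proof}
Replacing $\bx^*_{G_i}$ by $\bzero$ lowers $R$ by at least
$\lambda_2w_i\|\bx^*_{G_i}\|$ and cannot lower $h$. Hence
\[
  \frac12\|\bx^*_{G_i}\|^2+\lambda_2w_i\|\bx^*_{G_i}\|
  \le\langle\bx^*_{G_i},\bu_{G_i}\rangle
  \le\|\bu_{G_i\setminus S}\|\,\|\bx^*_{G_i}\|
  \le\lambda_2w_i\|\bx^*_{G_i}\|. \qedhere
\]
\end{proof}

\subsection{Smoothness and Convexity of the Dual Problem}
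\label{ss:smooth}

As in~\cite{LY}, for $\bx\in\R^p$ and $Y\in\R^{p\times g}$ we define
\begin{equation}\label{eq:psi}
  \psi(\bx,Y)=\frac12\|\bx-\bu\|^2+\langle\bx,Y\be\rangle,
\end{equation}
\begin{equation}\label{eq:omega}
  \bx(Y)=(\bu-Y\be)_+,\qquad \omega(Y)=-\psi(\bx(Y),Y).
\end{equation}
The dual problem is to minimize $\omega$ over the nonempty compact
convex set
\[
  \Omega=\{Y\in\R^{p\times g}:\ Y_{ji}=0\mbox{ for }j\notin G_i,\
  \|Y^i\|\le\lambda_2w_i,\ i=1,\ldots,g\}.
\]
We now state the main theorem. In~\cite{LY} it is stated for
$\bu>\bzero$, with the larger constant $g^2$.

\begin{theorem}\label{th:main}
For every $\bu\in\R^p$, the function $\omega$ is convex and of class
$C^1$ on $\R^{p\times g}$, its gradient is
\begin{equation}\label{eq:grad}
  \omega'(Y)=-(\bu-Y\be)_+\,\be^{\rm T},
\end{equation}
and all $Y_1,Y_2\in\R^{p\times g}$ satisfy
\begin{equation}\label{eq:lip}
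  \|\omega'(Y_1)-\omega'(Y_2)\|_F\le g\,\|Y_1-Y_2\|_F.
\end{equation}
\end{theorem}

The only preparation is to carry out the substitution
in~\eqref{eq:omega}.

\begin{lemma}\label{lem:closed}
With $\bz=\bu-Y\be$, we have
$\omega(Y)=\frac12\|\bz_+\|^2-\frac12\|\bu\|^2$.
\end{lemma}

\begin{proof}
Expanding the square in~\eqref{eq:psi} gives
\begin{equation}\label{eq:expand}
  \psi(\bx,Y)=\frac12\|\bu\|^2+\frac12\|\bx\|^2-\langle\bx,\bz\rangle.
\end{equation}
Put $\bx=\bz_+$ and use $t_+t=(t_+)^2$ in each coordinate.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}: }
The function $q(t)=\frac12(t_+)^2=\int_0^ts_+\,ds$ has the continuous
nondecreasing derivative $t_+$, so it is convex and of class $C^1$. By
Lemma~\ref{lem:closed}, $\omega$ is a constant plus $\sum_jq(z_j)$,
where $z_j=u_j-\sum_iY_{ji}$ is affine in $Y$. Hence $\omega$ is
convex and of class $C^1$, and
$\partial\omega/\partial Y_{ji}=-(z_j)_+$, which is~\eqref{eq:grad}.

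Let $D=Y_1-Y_2$. Since $|s_+-t_+|\le|s-t|$, each of the $g$ entries in
row $j$ of $\omega'(Y_1)-\omega'(Y_2)$ has absolute value at most
$|\sum_iD_{ji}|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:count}
  \|\omega'(Y_1)-\omega'(Y_2)\|_F^2
  \le g\sum_{j=1}^p\Bigl(\sum_{i=1}^gD_{ji}\Bigr)^2
  \le g^2\|D\|_F^2.
\end{equation}
Taking square roots gives~\eqref{eq:lip}. \hfill$\Box$

\subsection{Evaluating the Duality Gap}

It remains to show that minimizing $\omega$ solves~\eqref{eq:h}.
Changing the signs of $u_j$ and $x_j$ together leaves $h$ unchanged,
so we may assume that $\bu\ge\bzero$. Then $\bx^*\ge\bzero$ by
Lemma~\ref{lem:sign}. For $\tilde Y\in\Omega$ and
$\tilde\bx=\bx(\tilde Y)$, the duality gap of~\cite{LY} is
\begin{equation}\label{eq:gapdef}
  \gap(\tilde Y)=\max_{Y\in\Omega}\psi(\tilde\bx,Y)
  -\min_{\bx\ge\bzero}\psi(\bx,\tilde Y).
\end{equation}
We identify it with the linearization gap of $\omega$, a link that is
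familiar from conditional gradient methods~\cite{Bach,Jag}. The
existence of a saddle point then comes out of the proof and need not
be assumed.

\begin{theorem}\label{th:gap}
Let $\bu\ge\bzero$, and let $Y^*$ be any minimizer of $\omega$ over
$\Omega$. Then $\bx(Y^*)=\bx^*$ and $h(\bx^*)=-\omega(Y^*)$. For every
$\tilde Y\in\Omega$,
\begin{align}
  \gap(\tilde Y)
  &=\sum_{i=1}^g\bigl(\lambda_2w_i\|\tilde\bx_{G_i}\|
    -\langle\tilde\bx_{G_i},\tilde Y^i_{G_i}\rangle\bigr)
    \label{eq:gap1}\\
  &=\bigl[h(\tilde\bx)-h(\bx^*)\bigr]
    +\bigl[\omega(\tilde Y)-\omega(Y^*)\bigr].
    \label{eq:gap2}
\end{align}
In particular, each bracket in~\eqref{eq:gap2} lies between $0$ and
$\gap(\tilde Y)$.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality, applied to each column, gives
$\max_{Y\in\Omega}\langle\bx,Y\be\rangle=R(\bx)$. The maximum is
attained at $Y^i_{G_i}=\lambda_2w_i\bx_{G_i}/\|\bx_{G_i}\|$, with
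$Y^i=\bzero$ when $\bx_{G_i}=\bzero$. Next, let $\bx\ge\bzero$ and
$\bz=\bu-Y\be$. Then $\langle\bx,\bz\rangle\le\langle\bx,\bz_+\rangle$,
so \eqref{eq:expand} and Lemma~\ref{lem:closed} give
$\psi(\bx,Y)+\omega(Y)\ge\frac12\|\bx-\bz_+\|^2\ge0$, with equality
throughout at $\bx=\bz_+$. We have shown that
\begin{equation}\label{eq:two}
  \max_{Y\in\Omega}\psi(\bx,Y)=h(\bx),\qquad
  \min_{\bx\ge\bzero}\psi(\bx,Y)=-\omega(Y).
\end{equation}
Using~\eqref{eq:grad} in the last step, we obtain
\begin{equation}\label{eq:lin}
  \gap(\tilde Y)=h(\tilde\bx)+\omega(\tilde Y)
  =R(\tilde\bx)-\langle\tilde\bx,\tilde Y\be\rangle
  =\max_{Y\in\Omega}\langle\omega'(\tilde Y),\tilde Y-Y\rangle.
\end{equation}
The third expression is the sum in~\eqref{eq:gap1}.

A minimizer $Y^*$ exists by compactness. The derivative of $\omega$ at
$Y^*$ along the segment towards any $Y\in\Omega$ is nonnegative, so
the maximum in~\eqref{eq:lin} is zero for $\tilde Y=Y^*$. Together
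with~\eqref{eq:two} and $\bx^*\ge\bzero$, this yields
\[
  h(\bx(Y^*))=-\omega(Y^*)\le\psi(\bx^*,Y^*)\le h(\bx^*).
\]
Since $\bx^*$ is the only minimizer of $h$, we get $\bx(Y^*)=\bx^*$
and $h(\bx^*)+\omega(Y^*)=0$. Subtracting this from the first equality
in~\eqref{eq:lin} gives~\eqref{eq:gap2}. Both brackets are nonnegative
by the optimality of $\bx^*$ and $Y^*$.
\end{proof}

\section{Examples and Comparisons}

We first test the constant in Theorem~\ref{th:main}, and then compare
our statements and proofs with the earlier ones.

\vspace{0.1in}

\noindent\textbf{Sharpness of the Lipschitz Constant } Let all entries
of $Y_1$ equal $-t$ and all entries of $Y_2$ equal $-t-1$, where $t$
is so large that $\bu-Y_1\be\ge\bzero$. Then
\[
  \omega'(Y_1)-\omega'(Y_2)=(Y_1-Y_2)\be\be^{\rm T}=g(Y_1-Y_2),
\]
so the constant $g$ is optimal for every $\bu$. This constant is
already implicit in the last estimate of the proof in~\cite{LY}, since
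$\|\be\|^2=g$.

A solver only varies the entries $Y_{ji}$ with $j\in G_i$. Suppose
that each feature lies in at most $d$ groups, and regard $\omega$ as a
function of these entries, the others being zero. Each row
in~\eqref{eq:count} then has at most $d$ entries, so the same line
gives the constant $d$. An analogous count appears in
\cite[Proposition~1]{Chen}.

\vspace{0.1in}

\noindent\textbf{The Formula for the Duality Gap } In
\cite[Theorem~3]{LY}, the factor $\lambda_2$ multiplies the inner
products in~\eqref{eq:gap1} as well as the norms. This is a misprint,
because $\lambda_2$ is already built into $\Omega$. For example, take
$p=g=1$, $G_1=\{1\}$, $w_1=1$, $\lambda_2=2$, $u=3$ and $\tilde Y=2$.
Then $\tilde x=1$, $h(\tilde x)=4$ and $\omega(\tilde Y)=-4$. The gap
is $0$, in agreement with~\eqref{eq:gap1}, whereas the printed formula
gives $-2$.

\vspace{0.1in}

\noindent\textbf{Comparison of the Proofs } When the proofs through
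optimal value functions, conjugates or Moreau envelopes are written
out, they involve three steps: 1) showing that $\bx(Y)$ solves the
inner problem; 2) controlling how this solution moves with $Y$; and 3)
converting that control into differentiability of the optimal value.
The third step is the one that is usually delegated to a cited
theorem. Our proof of Theorem~\ref{th:main} omits the first and third
steps. It never uses the fact that $\bx(Y)$ minimizes anything, and
what remains of the second step is $|s_+-t_+|\le|s-t|$. In exchange,
our argument is specific to the quadratic on the orthant, while the
general theorems cover other inner problems.

The direct argument also treats all $Y\in\R^{p\times g}$ at once. The
box $0\le x_j\le u_j+\lambda_2\sum_iw_i$ used in~\cite{LY} contains
$\bx(Y)$ for $Y\in\Omega$, but not for every $Y$. For
$p=g=u=\lambda_2=w_1=1$, the box is $[0,2]$ and $x(-2)=3$. That proof
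therefore needs the box to be enlarged with $Y$ in order to reach its
full statement.

\section{Conclusion}

We have proved the main theorem of Liu and Ye by writing the dual
objective as a sum of squared positive parts and differentiating in
one variable. The proof holds for every $\bu$, covers the whole matrix
space, and gives the optimal Lipschitz constant. Strong duality and
the error bounds follow from the gradient formula, and the
soft-thresholding reduction follows by comparing function values.
Their analysis of the proximal operator thus requires only elementary
calculus and the Cauchy--Schwarz inequality.

\end{document}
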